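# Sharp and Eigengap-Free Error Bounds for Laplacian Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvectors of the state-graph Laplacian are a standard choice of features for linear value function approximation, and they are usually learned by minimizing the Graph Drawing Objective. Giorgi et al. (2026) bounded the resulting error in terms of the algebraic connectivity and of the eigengap at the truncation index. We prove a bound that is never larger, contains no eigengap, and has optimal constants in both of its terms. We then compute the worst-case error exactly, as a function of the spectrum, the optimization error and the asymmetry of the dynamics. The formula shows that poor connectivity is harmful only in combination with irreversibility or inexact optimization. Finally, we show that a reward-free correction of the learned features removes connectivity from the error and reaches the best worst-case guarantee available to any linear representation of the same dimension. The upper bounds hold for every finite ergodic chain, reversible or not.

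## 1. Introduction

Many reinforcement learning (RL) algorithms need the value function of a policy. In a large state space, this function is commonly approximated by a linear combination of a few state features. The Laplacian representation (Mahadevan & Maggioni, 2007) uses the $k$ smoothest eigenvectors of the transition graph. These do not depend on the reward, and they can be learned from transitions by minimizing the Graph Drawing Objective (GDO; Koren, 2003; Wu et al., 2019).

Giorgi et al. (2026) analyzed this pipeline in the average reward setting, without symmetry assumptions. Let $0=\lambda_1<\lambda_2\le\cdots$ be the Laplacian eigenvalues, $\bar r$ the centered reward and $v$ the value function. Let $\widehat v_k$ be the best approximation of $v$ by $k$ features whose objective value is within $\epsilon$ of the minimum. Their main theorem states that, in the norm weighted by the stationary distribution,

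$$
\|v-\widehat v_k\|_\Phi\le \frac{\|\bar r\|_\Phi}{\sqrt{\lambda_2\lambda_{k+1}}}+\|v\|_\Phi\sqrt{\frac{2\epsilon}{\lambda_{k+1}-\lambda_k}}. \tag{1}
$$

This is the strongest guarantee we know of for the problem, and it leaves two issues open. First, the eigengap $\lambda_{k+1}-\lambda_k$ can be arbitrarily small, and it often vanishes on square gridworlds. For repeated eigenvalues, Giorgi et al. replace it by the preceding nonzero gap, which can also be arbitrarily small. Second, without a lower bound one cannot tell whether the connectivity $\lambda_2$ enters (1) because of the analysis, the features, or the problem itself. We settle both issues. Section 5 discusses the earlier ideas that we use.

**Our contribution.** We prove the following.

1. **A bound without eigengap.** Under the assumptions of (1), the factor $2/(\lambda_{k+1}-\lambda_k)$ can be replaced by $1/\lambda_{k+1}$. At the same time, the coefficient of $\|\bar r\|_\Phi$ can be lowered to its optimal value (Theorem 3.3).
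2. **The exact worst case.** We compute the largest possible value of $\|v-\widehat v_k\|_\Phi/\|\bar r\|_\Phi$ for every $\epsilon$, every bound $\kappa$ on the asymmetry of the chain, and every choice of $0<\lambda_2\le\dots\le\lambda_{k+1}<1$ (Theorem 3.4). For $\epsilon\le\lambda_{k+1}-\lambda_2$, it is within a factor of four of
$$
\frac1{\lambda_{k+1}}+\frac{\min\{\kappa,1\}}{\sqrt{\lambda_2\lambda_{k+1}}}+\frac1{\lambda_2}\sqrt{\frac{\epsilon}{\lambda_{k+1}}}.
$$
3. **A bound without connectivity.** Reward-free Bellman backups turn the learned features into $k$ new features with error at most $(1+\delta)\|\bar r\|_\Phi/(\lambda_{k+1}-\epsilon)$. The number of backups depends only logarithmically on $\lambda_2$ and $\delta$ (Theorem 4.1).

We also give a finite-sample guarantee for tabular GDO that needs no eigengap and no assumption on $\epsilon$ (Proposition 4.2).

## 2. Preliminaries

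**Average Reward MDP.** We fix a policy in a Markov Decision Process (MDP) with a finite state space $\mathcal S$ of size $n$. The policy induces a transition matrix $P$, assumed ergodic (irreducible and aperiodic), and an expected reward vector $r$. Let $\phi$ be the stationary distribution, $\Phi=\operatorname{diag}(\phi)$ and $\bar r=r-(\phi^\top r)\mathbf 1$. The differential value function $v$ is the unique solution of

$$
(I-P)v=\bar r,\qquad \phi^\top v=0.
$$

Every pair $(P,r)$ arises from an MDP with one action, so we describe examples by such pairs.

**Notation.** We write $\langle f,g\rangle_\Phi=f^\top\Phi g$, and $\|\cdot\|_\Phi$ for the associated vector and operator norms. Orthogonality, adjoints and the semidefinite order $\preceq$ refer to this inner product. In particular, $P^*=\Phi^{-1}P^\top\Phi$. Both $P$ and $P^*$ have norm one and preserve $\mathcal V=\{f:\phi^\top f=0\}$. We write $x_+=\max\{x,0\}$.

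**The Laplacian.** As in Giorgi et al. (2026), the Laplacian is $L=I-(P+P^*)/2$, which is similar to the directed Laplacian of Chung (2005). It has orthonormal eigenvectors $u_1=\mathbf 1,u_2,\dots,u_n$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Its quadratic form is

$$
\mathcal E(f)=\langle f,Lf\rangle_\Phi=\langle f,(I-P)f\rangle_\Phi=\tfrac12\,\mathbb E_{s\sim\phi,\,s'\sim P(\cdot|s)}\big[(f(s)-f(s'))^2\big].
$$

Since $v\in\mathcal V$, we have $\lambda_2\|v\|_\Phi^2\le\mathcal E(v)=\langle v,\bar r\rangle_\Phi$. The Cauchy–Schwarz inequality then gives

$$
\mathcal E(v)\le\|v\|_\Phi\|\bar r\|_\Phi,\qquad \|v\|_\Phi\le\|\bar r\|_\Phi/\lambda_2. \tag{2}
$$

**Asymmetry.** Let $K=(P^*-P)/2$, so that $I-P=L+K$. On $\mathcal V$, where $L$ is invertible, define

$$
J=L^{-1/2}KL^{-1/2},\qquad \kappa(P)=\|J\|_\Phi .
$$

Then $J^*=-J$, and $\kappa(P)=0$ exactly when $P$ is reversible. The number $\kappa(P)$ is the best constant in the classical sector condition $|\langle f,Kg\rangle_\Phi|\le\kappa\sqrt{\mathcal E(f)\mathcal E(g)}$ (see Komorowski et al., 2012).

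**Graph Drawing Objective.** GDO minimizes $\sum_{i=1}^k\mathcal E(x_i)$ over orthonormal vectors $x_1,\dots,x_k$. By Ky Fan's principle, the minimum is $\sum_{i=1}^k\lambda_i$. Every minimizer has the same span as some choice of the first $k$ eigenvectors.

## 3. Approximation Error

Fix $1\le k<n$. We use the two assumptions of Giorgi et al. (2026). We make the inequality in the first one non-strict, so that $\epsilon=0$ describes exact eigenvectors.

**Assumption 3.1** ($\epsilon$-optimal GDO). The features $\widehat u_1,\dots,\widehat u_k$ are orthonormal and satisfy $\sum_{i=1}^k\mathcal E(\widehat u_i)-\sum_{i=1}^k\lambda_i\le\epsilon$.

**Assumption 3.2** (Linear least-squares oracle). For any features, the approximation of $v$ is its orthogonal projection onto their span.

We denote by $\widehat\Pi$ the orthogonal projector onto $\operatorname{span}(\widehat u_1,\dots,\widehat u_k)$, and we set

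$$
\widehat v_k=\widehat\Pi v,\qquad \Delta=\lambda_{k+1}-\lambda_2,\qquad\bar\epsilon=\min\{\epsilon,\Delta\}.
$$

All results of this section are proved in Appendix A.

### 3.1 Main Theorems

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2,*

$$
\|v-\widehat v_k\|_\Phi\le\tau\,\|\bar r\|_\Phi+\|v\|_\Phi\sqrt{\frac{\epsilon}{\lambda_{k+1}}},
\qquad
\tau=\begin{cases}\dfrac1{2\sqrt{\lambda_2(\lambda_{k+1}-\lambda_2)}}&\text{if }\lambda_{k+1}>2\lambda_2,\\[3mm] \dfrac1{\lambda_{k+1}}&\text{otherwise.}\end{cases}
$$

*If $P$ is reversible, the inequality holds with $1/\lambda_{k+1}$ in place of $\tau$.*

In both cases $\tfrac12\le\tau\sqrt{\lambda_2\lambda_{k+1}}\le1$, so the first term is at most the first term of (1). The second term is smaller than its counterpart by the factor $\sqrt{2\lambda_{k+1}/(\lambda_{k+1}-\lambda_k)}$, which is at least $\sqrt2$ and is unbounded. The same comparison applies to the variant of (1) for repeated eigenvalues.

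The next theorem gives the exact worst case for rewards of a given norm. Define $\alpha\in[0,\pi/2]$ by

$$
\sin^2\alpha=\frac{\lambda_{k+1}\,\bar\epsilon}{\Delta\,(\lambda_2+\bar\epsilon)},
$$

with $\alpha=0$ if $\Delta=0$. For $\kappa\ge0$, let

$$
W(\epsilon,\kappa)=\frac{\sqrt{\lambda_2+\bar\epsilon}}{\lambda_2\lambda_{k+1}}\ \max_{0\le\theta\le\arctan\kappa}\ \cos\theta\,\sqrt{\lambda_2+\Delta\sin^2(\alpha+\theta)}. \tag{3}
$$

**Theorem 3.4.**

*(a) Under Assumptions 3.1 and 3.2, if $\kappa(P)\le\kappa$, then $\|v-\widehat v_k\|_\Phi\le W(\epsilon,\kappa)\,\|\bar r\|_\Phi$.*

*(b) Let $k\ge2$, $\epsilon\ge0$, $\kappa\ge0$ and $0<\lambda_2\le\dots\le\lambda_{k+1}<1$ be arbitrary. There is an ergodic chain on $k+2$ states, with these as its $k$ smallest nonzero Laplacian eigenvalues and with $\kappa(P)\le\kappa$, on which (a) is an equality for some $\epsilon$-optimal features and some $\bar r\neq0$.*

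*(c) $W(\epsilon,\kappa)=W(\epsilon,1)$ for $\kappa\ge1$. Moreover, $\overline W/4\le W(\epsilon,\kappa)\le\overline W$ for all $\kappa$, where*

$$
\overline W=\frac1{\lambda_{k+1}}+\frac{\min\{\kappa,1\}}{\sqrt{\lambda_2\lambda_{k+1}}}+\frac1{\lambda_2}\sqrt{\frac{\bar\epsilon}{\lambda_{k+1}}}.
$$

In particular, $W(\epsilon,1)$ is the exact worst case when nothing is known about the asymmetry. By (b), knowing $\lambda_3,\dots,\lambda_k$ does not change the worst case, so the eigengap plays no role in it.

The three terms of $\overline W$ come from truncation, irreversibility and inexact optimization. We discuss the first two in Section 3.2 and the third in Section 3.3.

### 3.2 Truncation Error

For exact eigenvectors, the maximum in (3) has a closed form.

**Corollary 3.5.** *Let $t^2=\min\{\kappa^2,(1-2\lambda_2/\lambda_{k+1})_+\}$. Then*

$$
W(0,\kappa)=\frac{\sqrt{1+t^2\lambda_{k+1}/\lambda_2}}{\lambda_{k+1}(1+t^2)}.
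$$

*In particular, $W(0,0)=1/\lambda_{k+1}$ and $W(0,1)=\tau$.*

Hence the coefficient $\tau$ of Theorem 3.3 cannot be lowered for any spectrum with $\lambda_{k+1}<1$. The order $(\lambda_2\lambda_{k+1})^{-1/2}$ in (1) is correct for general chains, but it is caused by irreversibility. When $\kappa\le\sqrt{\lambda_2/\lambda_{k+1}}$, the truncation error is at most $2\|\bar r\|_\Phi/\lambda_{k+1}$.

### 3.3 Estimation Error

When the eigengap is small, the learned subspace can be far from $\operatorname{span}(u_1,\dots,u_k)$. We therefore do not compare the two subspaces. We control the directions that the features miss, using the operator

$$
D=(\lambda_{k+1}I-L)_+,\qquad\text{that is,}\qquad Du_i=(\lambda_{k+1}-\lambda_i)_+\,u_i.
$$

**Lemma 3.6** (Residual Lemma). *Under Assumption 3.1, every $f$ with $\widehat\Pi f=0$ satisfies*

$$
\langle f,Df\rangle_\Phi\le\epsilon\|f\|_\Phi^2\qquad\text{and}\qquad\mathcal E(f)\ge(\lambda_{k+1}-\epsilon)\|f\|_\Phi^2 .
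$$

*Moreover, there is $w\in\mathcal V$ such that*

$$
\|w\|_\Phi\le1,\qquad\langle w,Dw\rangle_\Phi\le\bar\epsilon,\qquad\|v-\widehat v_k\|_\Phi=\langle w,v\rangle_\Phi .
$$

The trace inequality behind this lemma is known in principal component analysis (Reiß & Wahl, 2020, Lemma 2.6). It says that the features can miss an eigenvector only if its eigenvalue is close to $\lambda_{k+1}$ or larger. Missing such an eigenvector costs about as much as truncation already does. The remaining cost is the second term of Theorem 3.3, and its constant is optimal.

**Proposition 3.7.** *Fix $k\ge2$, $0<\epsilon<\lambda_{k+1}<1$, $C>0$ and $c<1$. For every small enough $\lambda_2>0$, there are a reversible ergodic chain with these values of $\lambda_2$ and $\lambda_{k+1}$, a reward and $\epsilon$-optimal features such that*

$$
\|v-\widehat v_k\|_\Phi>\frac{C\|\bar r\|_\Phi}{\sqrt{\lambda_2\lambda_{k+1}}}+c\,\|v\|_\Phi\sqrt{\frac\epsilon{\lambda_{k+1}}}.
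$$

## 4. Remarks on the Role of Connectivity

By Theorem 3.4, no analysis of GDO features can eliminate $\lambda_2$. We now show that a modification of the features can. Starting from $x_i^{(0)}=\widehat u_i$, iterate

$$
x_i^{(m+1)}=\widehat u_i+(I-\widehat\Pi)\,\frac{I+P}2\,x_i^{(m)},\qquad i=1,\dots,k. \tag{4}
$$

Each step is a damped Bellman backup with zero reward, after which the component in the learned subspace is reset. The iteration needs exact products with $P$, which is more than Section 3 assumes. It keeps the dimension at $k$, and one run serves all rewards.

**Theorem 4.1.**

*(a) Let Assumptions 3.1 and 3.2 hold with $\nu:=\lambda_{k+1}-\epsilon>0$. Let $\delta\in(0,1]$ and*

$$
m\ge\frac4\nu\log\frac{1+\nu/\lambda_2}{\delta}.
$$

*Then, for every reward, the approximation $\widehat v_k^{(m)}$ of $v$ with features $x_1^{(m)},\dots,x_k^{(m)}$ satisfies*

$$
\|v-\widehat v_k^{(m)}\|_\Phi\le\frac{(1+\delta)\,\|\bar r\|_\Phi}{\lambda_{k+1}-\epsilon}.
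$$

*(b) For all $0<\lambda_2\le\dots\le\lambda_{k+1}<1$, there is an ergodic chain with these as its $k$ smallest nonzero Laplacian eigenvalues and with the following property. For any $k$ features, some reward with $\bar r\ne0$ has approximation error at least $\|\bar r\|_\Phi/\lambda_{k+1}$.*

The corrected features are thus worst-case optimal among all reward-independent linear representations of dimension $k$, up to the factor $(1+\delta)/(1-\epsilon/\lambda_{k+1})$. They also tolerate crude optimization: $\epsilon=\lambda_{k+1}/2$ costs only a factor of two. With the same $\epsilon$, the uncorrected features can have error of order $\|\bar r\|_\Phi/\lambda_2$.

Connectivity also has little effect on the amount of data that GDO needs. Take $N$ independent transitions with $s_j\sim\phi$ and $s_j'\sim P(\cdot|s_j)$, and define

$$
\mathcal E_N(f)=\frac1{2N}\sum_{j=1}^N\big(f(s_j)-f(s_j')\big)^2,\qquad\langle f,g\rangle_N=\frac1N\sum_{j=1}^Nf(s_j)g(s_j).
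$$

*Empirical GDO* minimizes $\sum_{i=1}^k\mathcal E_N(x_i)$ subject to $\langle x_i,x_l\rangle_N=\delta_{il}$. If some state is absent from $s_1,\dots,s_N$, it may return any features.

**Proposition 4.2.** *Let $\phi_{\min}=\min_s\phi(s)$ and suppose that*

$$
N\ge\frac{20}{\phi_{\min}\lambda_{k+1}}\log\frac{3n\lambda_{k+1}}{\lambda_2}.
$$

*Under Assumption 3.2, for each fixed reward, the approximation $\widehat v_k$ built on empirical GDO satisfies*

$$
\mathbb E\,\|v-\widehat v_k\|_\Phi^2\le\frac{7\,\|\bar r\|_\Phi^2}{\lambda_2\lambda_{k+1}}.
$$

Up to a constant, this is the worst-case squared error $\tau^2\|\bar r\|_\Phi^2$ of the exact eigenvectors. The sample size involves no eigengap and depends on $\lambda_2$ only through a logarithm. Both results are proved in Appendix B.

## 5. Related Works

Laplacian features for RL were developed by Mahadevan & Maggioni (2007). Wu et al. (2019) and Gomez et al. (2024) showed how to learn them by stochastic optimization. Petrik (2007) studied their approximation error and combined eigenvectors with Krylov vectors, which, unlike (4), depend on the reward. Le Lan et al. (2022) studied the statistical error of regression on a given representation. Chandrasekar & Machado (2026) bounded the change in the discounted optimal value when a smooth reward is projected onto exact eigenvectors.

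The closest work is Giorgi et al. (2026). We take from it the setting, both assumptions, and the use of the identity $\mathcal E(v)=\langle v,\bar r\rangle_\Phi$. That paper also raises the question of sample complexity, which Proposition 4.2 addresses for the value error in the tabular case.

In principal component analysis, Reiß & Wahl (2020) showed that the excess of the trace objective is better behaved than the distance between subspaces. Their expansion of this excess underlies Lemma 3.6. Giorgi et al. use a similar expansion for repeated eigenvalues, and then convert it into a distance between projectors. We combine it directly with the Poisson equation. The proof of Proposition 4.2 bounds an empirical energy from above and an empirical eigenvalue from below, as Green et al. (2021) do for regression on neighborhood graphs.

The idea behind iteration (4) comes from numerical analysis. There, a coarse basis is corrected by solving the equation on a complementary space. This appears in the variational multiscale method (Hughes et al., 1998), in ideal interpolation for algebraic multigrid (Falgout & Vassilevski, 2004; Manteuffel et al., 2018), and in localized orthogonal decomposition (Målqvist & Peterseim, 2014). What we add is that $\epsilon$-optimality alone provides the required coercivity for any ergodic chain, and that the resulting guarantee is optimal. The limits of (4) satisfy $(I-P)x_i\in\operatorname{span}(\widehat u_1,\dots,\widehat u_k)$. They are therefore average reward analogues of successor features (Barreto et al., 2017) built on Laplacian eigenvectors, a combination evaluated empirically by Touati et al. (2023).

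## 6. Numerical Examples

Both examples are evaluated from closed-form expressions.

**Gridworld.** Consider the uniform policy on a $15\times15$ grid without walls or resets, where a blocked move leaves the state unchanged. The Laplacian eigenvalues are $\sin^2(\pi i/30)+\sin^2(\pi j/30)$ for $0\le i,j\le14$. Thus $\lambda_2\approx0.0109$, $\lambda_{20}\approx0.1910$ and $\lambda_{21}\approx0.2087$. The chain is reversible, and for $k=20$ the bounds are as follows.

| Bound | Coefficient of $\lVert\bar r\rVert_\Phi$ | Coefficient of $\sqrt\epsilon\,\lVert v\rVert_\Phi$ |
|---|---|---|
| Equation (1) | 20.9 | 10.6 |
| Theorem 3.3, general case | 10.8 | 2.2 |
| Theorem 3.3, reversible case | 4.8 | 2.2 |

**Two rooms with one-way doors.** Four states form a directed cycle: room, door, room, door. The agent advances with probability $\lambda$ from a room and with probability $\mu$ from a door, where $0<\lambda<\mu<1$. Otherwise it stays in place. By Lemma A.2, $\lambda_2=\lambda$, $\lambda_3=\mu$ and $u_2\propto(1,0,-1,0)$.

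The reward $r=(1,-1,-1,1)$ has $\|\bar r\|_\Phi=1$. Its value function is $v=(a,-b,-a,b)$, where $a=\frac12(\frac1\lambda-\frac1\mu)$ and $b=\frac12(\frac1\lambda+\frac1\mu)$. With two exact eigenvectors,

$$
\|v-\widehat v_2\|_\Phi=b\sqrt{\frac{\lambda}{\lambda+\mu}}=\frac{\sqrt{1+\mu/\lambda}}{2\mu}\ge\frac1{2\sqrt{\lambda_2\lambda_3}}.
$$

For small $\lambda$, a door has nearly the value of the room it leads to. The symmetrized Laplacian discards the direction of the door and places it halfway between the two rooms. This is how irreversibility brings $\lambda_2$ into the truncation error.

## 7. Conclusion

We removed the eigengap from the error bound for learned Laplacian representations and determined the worst-case error exactly. Connectivity affects this error only through irreversibility and inexact optimization, and a reward-free correction of the features removes both effects.

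Some questions remain. The upper bounds hold for all spectra, but we proved that they are attained only when $\lambda_{k+1}<1$. Theorem 4.1 uses exact backups, and Proposition 4.2 uses independent samples and tabular features. All our results keep the least-squares oracle.

## Impact Statement

This is a mathematical study of representation learning methods. We foresee no direct societal effects.

## A. Proofs of Section 3

In the appendices we drop the subscript $\Phi$ and write $\lambda=\lambda_2$ and $\mu=\lambda_{k+1}$, so that $\Delta=\mu-\lambda$. The operator $D$ commutes with $L$ and satisfies

$$
L\succeq\mu I-D,\qquad 0\preceq D\preceq\mu I,\qquad D\preceq\Delta I\ \text{ on }\mathcal V. \tag{5}
$$

If $\Delta=0$, then $\tau=W(\epsilon,\kappa)=1/\mu=1/\lambda$. In this case Theorem 3.3 and Theorem 3.4(a) follow from $\|v-\widehat v_k\|\le\|v\|$ and (2). In the proofs of these two statements we may therefore assume $\Delta>0$ and $v\ne\widehat v_k$.

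### Proof of Theorem 3.3

Rescale the reward so that $\|v\|=1$, and take $w$ from Lemma 3.6. On $\mathcal V$ let $B=D/\Delta$, so that $0\preceq B\preceq I$. Define

$$
p=\sqrt{\langle w,Bw\rangle}\in[0,1],\qquad x=\sqrt{\langle v,Bv\rangle}\in[0,1],\qquad c=\sqrt{\Delta/\mu}\in(0,1).
$$

Lemma 3.6 gives $cp\le\sqrt{\epsilon/\mu}$. By Lemma C.1 and then the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$
\begin{aligned}
\|v-\widehat v_k\|=\langle w,v\rangle&\le px+\sqrt{1-p^2}\sqrt{1-x^2}\\
&\le cp+p\,(x-c)_++\sqrt{1-p^2}\sqrt{1-x^2}\\
&\le\sqrt{\epsilon/\mu}+\sqrt{(x-c)_+^2+1-x^2}.
\end{aligned}
$$

For this $c$, the constant $\omega$ of Lemma A.1 equals $\mu^2\tau^2$. The last square root is therefore at most $\tau\mu(1-c^2x^2)$. By (5) and (2),

$$
\mu(1-c^2x^2)=\mu-\langle v,Dv\rangle\le\mathcal E(v)\le\|\bar r\|.
$$

This proves the general bound.

If $P$ is reversible, then $Lv=\bar r$. The operator $\mu I-D$ has eigenvalue $\min\{\lambda_i,\mu\}$ on $u_i$, so $\|(\mu I-D)v\|\le\|Lv\|=\|\bar r\|$. Also $\langle w,Dv\rangle^2\le\langle w,Dw\rangle\langle v,Dv\rangle\le\epsilon\mu$. Hence

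$$
\mu\langle w,v\rangle=\langle w,(\mu I-D)v\rangle+\langle w,Dv\rangle\le\|\bar r\|+\sqrt{\epsilon\mu},
$$

and we divide by $\mu$. ∎

**Lemma A.1.** *Let $c\in(0,1)$, $d=c^2$ and $x\in[0,1]$. Put $\omega=1$ if $d\le\frac12$, and $\omega=1/(4d(1-d))$ otherwise. Then*

$$
(x-c)_+^2+1-x^2\le\omega\,(1-dx^2)^2.
$$

*Proof.* Suppose first that $x\le c$, so the left side is $1-x^2$. If $d\le\frac12$, then $(1-dx^2)^2\ge1-2dx^2\ge1-x^2$. If $d>\frac12$, then

$$
(1-dx^2)^2=\big((1-d)+d(1-x^2)\big)^2\ge4d(1-d)(1-x^2).
$$

Now suppose that $x>c$, and let $y=cx\in(d,1)$. The claim becomes $1+d-2y\le\omega(1-y^2)^2$. If $d>\frac12$, it follows by multiplying the inequalities

$$
0\le(1-d)(1+d-2y)=(1-y)^2-(y-d)^2\le(1-y)^2,\qquad 4d\le4y\le(1+y)^2.
$$

If $d\le\frac12$, the claim reads $g(y)\ge d$, where $g(y)=2y-2y^2+y^4$. On $[0,1]$ we have $g'(y)=2-4y(1-y^2)\ge2-8/(3\sqrt3)>0$. Hence $g(y)\ge g(d)\ge2d(1-d)\ge d$. ∎

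### Proof of Theorem 3.4

Let

$$
\sigma(\theta)=\sqrt{\lambda+\Delta\sin^2\theta}=\sqrt{\lambda\cos^2\theta+\mu\sin^2\theta},\qquad Z=\sqrt{\frac{\lambda+\bar\epsilon}{\lambda\mu}}.
$$

Then $W(\epsilon,\kappa)$ is the maximum over $[0,\arctan\kappa]$ of

$$
F(\theta)=\frac{Z}{\sqrt{\lambda\mu}}\,\cos\theta\;\sigma(\alpha+\theta).
$$

**Part (a).** All operators in this part act on $\mathcal V$.

*Step 1: the adjoint equation.* Take $w$ from Lemma 3.6. It is nonzero because $v\neq\widehat v_k$. Since $J$ is skew-adjoint, $I\pm J$ is invertible. Define

$$
z=L^{-1/2}w,\qquad y=(I-J)^{-1}z,\qquad g=L^{-1/2}y.
$$

From $I-P^*=L^{1/2}(I-J)L^{1/2}$ we get $(I-P^*)g=w$. Therefore

$$
\|v-\widehat v_k\|=\langle w,v\rangle=\langle g,\bar r\rangle\le\|g\|\,\|\bar r\|,
$$

and it suffices to prove $\|g\|\le W(\epsilon,\kappa)$.

Let $\theta=\arctan(\|Jy\|/\|y\|)\le\arctan\kappa$. Since $z=y-Jy$ and $Jy\perp y$,

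$$
\|y\|=\|z\|\cos\theta,\qquad\langle y,z\rangle=\|y\|\,\|z\|\cos\theta. \tag{6}
$$

*Step 2: spectral estimates.* Let $B=(\lambda/\Delta)L^{-1}D$, so that $0\preceq B\preceq D/\Delta\preceq I$. For every $\ell>0$ we have $\frac1\ell\le\frac1\mu+\frac{(\mu-\ell)_+}{\ell\mu}$. Applying this to the eigenvalues of $L$ gives

$$
L^{-1}\preceq\frac{\lambda I+\Delta B}{\lambda\mu}. \tag{7}
$$

For $f\ne0$, define $\beta_f\in[0,\pi/2]$ by $\langle f,Bf\rangle=\|f\|^2\sin^2\beta_f$. By (7) and Lemma 3.6,

$$
\|z\|^2=\langle w,L^{-1}w\rangle\le Z^2,\qquad\|z\|^2\sin^2\beta_z=\langle w,L^{-1}Bw\rangle\le\frac{\bar\epsilon}{\lambda\Delta}=Z^2\sin^2\alpha. \tag{8}
$$

By (6) and (7),

$$
\|g\|^2=\langle y,L^{-1}y\rangle\le\frac{\cos^2\theta}{\lambda\mu}\Big(\lambda\|z\|^2+\Delta\|z\|^2\sin^2\beta_y\Big). \tag{9}
$$

*Step 3: comparison of angles.* Lemma C.1 and (6) give $\cos\theta\le\cos(\beta_y-\beta_z)$, hence $\beta_y\le\beta_z+\theta$. Put $\theta'=\min\{\theta,\pi/2-\alpha\}$. We claim that

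$$
\|z\|\sin\beta_y\le Z\sin(\alpha+\theta'). \tag{10}
$$

If $\beta_y\le\alpha+\theta'$, this follows from $\|z\|\le Z$. Otherwise $\alpha+\theta'<\pi/2$, so $\theta'=\theta$ and $\beta_z\ge\beta_y-\theta>\alpha$. In particular, $\|z\|\cos\beta_z\le Z\cos\alpha$. Let $\eta=(\beta_y-\beta_z)_+\le\theta$. Using (8),

$$
\|z\|\sin\beta_y\le\|z\|\sin(\beta_z+\eta)\le Z\sin\alpha\cos\eta+Z\cos\alpha\sin\eta=Z\sin(\alpha+\eta)\le Z\sin(\alpha+\theta').
$$

This proves (10). Inserting (10), $\|z\|\le Z$ and $\cos\theta\le\cos\theta'$ into (9) yields $\|g\|\le F(\theta')\le W(\epsilon,\kappa)$.

**Part (b).** We first locate the maximum of $F$. We have

$$
\cos^2\theta\;\sigma(\alpha+\theta)^2=\lambda\cos^2\theta+\Delta\big(\cos\theta\sin(\alpha+\theta)\big)^2.
$$

On $[\pi/4,\pi/2]$, the function $\cos\theta\sin(\alpha+\theta)=\frac12(\sin\alpha+\sin(\alpha+2\theta))$ is nonnegative and nonincreasing. So $F$ is nonincreasing on this interval. Hence $W(\epsilon,\kappa)=F(\theta)$ for some $\theta\ge0$ with $t:=\tan\theta\le\min\{\kappa,1\}$.

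Take the chain $P=P_t$ of Lemma A.2 below, which has $\kappa(P)=t\le\kappa$. Let $p=\sqrt{\bar\epsilon/\Delta}$, with $p=0$ if $\Delta=0$. Define

$$
\widehat u_2=\sqrt{1-p^2}\,u_2-p\,u_{k+1},\qquad\widehat u_i=u_i\ \ (i\le k,\ i\ne2),\qquad w=p\,u_2+\sqrt{1-p^2}\,u_{k+1}. \tag{11}
$$

The features are orthonormal, and their objective value exceeds the minimum by $p^2\Delta=\bar\epsilon\le\epsilon$. The unit vector $w$ is orthogonal to all of them.

Define $z,y,g$ from this $w$ as in Step 1. The plane spanned by $u_2$ and $u_{k+1}$ is invariant under $L$ and $J$. In this basis,

$$
L=\begin{pmatrix}\lambda&0\\0&\mu\end{pmatrix},\qquad J=\begin{pmatrix}0&t\\-t&0\end{pmatrix},\qquad z=Z\begin{pmatrix}\sin\alpha\\\cos\alpha\end{pmatrix},
$$

and therefore

$$
y=\frac{(I+J)z}{1+t^2}=Z\cos\theta\begin{pmatrix}\sin(\alpha+\theta)\\\cos(\alpha+\theta)\end{pmatrix}.
$$

It follows that $\|g\|=\|L^{-1/2}y\|=F(\theta)$. Choose the reward $r=\bar r=g\in\mathcal V$. Then

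$$
\|v-\widehat v_k\|\ge\langle w,v-\widehat v_k\rangle=\langle w,v\rangle=\langle g,\bar r\rangle=W(\epsilon,\kappa)\,\|\bar r\|.
$$

By part (a), equality holds.

**Part (c).** The first claim holds because $F$ is nonincreasing on $[\pi/4,\pi/2]$. Denote the three terms of $\overline W$ by $T_1,T_2,T_3$. From the definition of $\alpha$ and from $\sigma(\alpha)^2+\sigma(\alpha+\pi/2)^2=\lambda+\mu$,

$$
(\lambda+\bar\epsilon)\,\sigma(\alpha)^2=\lambda^2+\bar\epsilon(\lambda+\mu),\qquad(\lambda+\bar\epsilon)\,\sigma(\alpha+\pi/2)^2=\lambda\mu.
$$

The first identity gives $F(0)^2=T_1^2+T_3^2+\bar\epsilon/(\lambda\mu^2)$. The last summand is at most $2T_1T_3$ because $\bar\epsilon\le\mu$. Hence

$$
(T_1+T_3)/\sqrt2\le F(0)\le T_1+T_3.
$$

Since $\sigma(\theta)$ is a fixed norm of the vector $(\cos\theta,\sin\theta)$, the triangle inequality gives $\sigma(\alpha+\theta)\le\cos\theta\,\sigma(\alpha)+\sin\theta\,\sigma(\alpha+\pi/2)$ for $\theta\in[0,\pi/2]$. With the second identity, for $0\le\theta\le\arctan\kappa$,

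$$
F(\theta)\le F(0)+\frac{\sin\theta\cos\theta}{\sqrt{\lambda\mu}}\le T_1+T_3+T_2.
$$

For the lower bound, let $\theta_0=\arctan\min\{\kappa,1\}$ and $\theta=\min\{\theta_0,\pi/2-\alpha\}$. Then $\alpha+\theta\in[\theta_0,\pi/2]$, so $\sigma(\alpha+\theta)\ge\sqrt\mu\sin\theta_0$. Since $Z\ge1/\sqrt\mu$,

$$
F(\theta)\ge\frac{\sin\theta_0\cos\theta_0}{\sqrt{\lambda\mu}}\ge\frac{T_2}2.
$$

Altogether, $\overline W\le(\sqrt2+2)\,W(\epsilon,\kappa)\le4W(\epsilon,\kappa)$. ∎

**Lemma A.2.** *Let $k\ge2$, $0<\lambda=\lambda_2\le\dots\le\lambda_{k+1}=\mu<1$ and $t\in[0,1]$. There is an ergodic chain $P_t$ on $k+2$ states whose Laplacian has eigenvalues $0,\lambda_2,\dots,\lambda_{k+1},\lambda+\mu$, with corresponding orthonormal eigenvectors such that*

$$
Ku_2=-t\sqrt{\lambda\mu}\;u_{k+1},\qquad Ku_{k+1}=t\sqrt{\lambda\mu}\;u_2,\qquad Ku_i=0\ \text{ for all other }i.
$$

*In particular, $\kappa(P_t)=t$.*

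*Proof.* Split the states into blocks $\mathcal B_0,\dots,\mathcal B_3$, indexed modulo 4. The block $\mathcal B_0$ has $k-1$ states and the others have one each. Let $c_0=c_2=\lambda$ and $c_1=c_3=\mu$. Let $Q$ be the matrix that Lemma C.2 provides for $(\ell_1,\dots,\ell_{k-1})=(\lambda_2,\dots,\lambda_k)$. Its rows sum to $1-\lambda$.

For $t\in[-1,1]$, define $P_t$ as follows.

- From a state in $\mathcal B_j$, the chain moves to a uniformly random state of $\mathcal B_{j\pm1}$ with probability $c_j(1\pm t)/2$.
- For $j\neq0$, it stays in place with the remaining probability $1-c_j$.
- The transition probabilities within $\mathcal B_0$ are the entries of $Q$.

Let $\phi$ be uniform on each block, with $\phi(\mathcal B_j)=C/c_j$ and $C=\lambda\mu/(2(\lambda+\mu))$. For $s\in\mathcal B_j$ and $s'\in\mathcal B_{j\pm1}$,

$$
\phi(s)P_t(s'|s)=\frac{C(1\pm t)}{2\,|\mathcal B_j|\,|\mathcal B_{j\pm1}|}=\phi(s')P_{-t}(s|s').
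$$

The two outer expressions also agree for $s,s'$ in the same block, since $Q$ is symmetric. So $\phi$ is stationary and $P_t^*=P_{-t}$. Consequently $L=I-P_0$ and $K=P_0-P_t$. The chain is irreducible and has a self-loop, so it is ergodic.

If $f$ takes the constant value $f_j$ on each block $\mathcal B_j$, then $Lf$ and $Kf$ are also constant on blocks, with

$$
(Lf)_j=c_j\Big(f_j-\frac{f_{j+1}+f_{j-1}}2\Big),\qquad(Kf)_j=-\frac{t\,c_j}2\,(f_{j+1}-f_{j-1}).
$$

By substitution, the mutually orthogonal functions

$$
\mathbf 1,\qquad u_2=\sqrt{\tfrac{\lambda}{2C}}\,(1,0,-1,0),\qquad u_{k+1}=\sqrt{\tfrac{\mu}{2C}}\,(0,-1,0,1),\qquad(\lambda,-\mu,\lambda,-\mu)
$$

are eigenvectors of $L$ with eigenvalues $0,\lambda,\mu,\lambda+\mu$. The middle two have norm one, and $K$ acts on them as stated. The other two are in the kernel of $K$.

The orthogonal complement of these four functions consists of the functions supported on $\mathcal B_0$ with zero sum. Since $\mathcal B_0$ is entered uniformly, $P_t$ acts on them as $Q$ for every $t$. On this subspace, therefore, $K=0$ and $L$ has eigenvalues $\lambda_3,\dots,\lambda_k$. ∎

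### Proof of Corollary 3.5

For $\epsilon=0$ we have $\alpha=0$. With $t=\tan\theta$,

$$
F(\theta)^2=\frac{\lambda+\mu t^2}{\lambda\mu^2(1+t^2)^2}.
$$

The derivative with respect to $t^2$ has the sign of $\mu-2\lambda-\mu t^2$. This gives the stated maximizer over $t\in[0,\kappa]$. The two special values follow by substitution. ∎

### Proof of Lemma 3.6

We have $\sum_{i\le k}\mathcal E(\widehat u_i)=\operatorname{tr}(L\widehat\Pi)$ and $\sum_{i\le k}\lambda_i=k\mu-\operatorname{tr}D$. By (5), $\operatorname{tr}(L\widehat\Pi)\ge k\mu-\operatorname{tr}(D\widehat\Pi)$. Assumption 3.1 therefore gives

$$
\operatorname{tr}\big(D(I-\widehat\Pi)\big)\le\epsilon.
$$

A unit vector $f\in\ker\widehat\Pi$ extends to an orthonormal basis of $\ker\widehat\Pi$. Since $D\succeq0$, the term $\langle f,Df\rangle$ is at most the trace above. This proves the first inequality. The second follows from $L\succeq\mu I-D$.

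If $v=\widehat v_k$, take $w=0$. Otherwise let $f=(v-\widehat v_k)/\|v-\widehat v_k\|$, and let $w$ be the orthogonal projection of $f$ onto $\mathcal V$. Then $\|w\|\le1$, and $\langle w,v\rangle=\langle f,v\rangle=\|v-\widehat v_k\|$ because $v\in\mathcal V$. The operator $D\succeq0$ preserves both $\mathcal V$ and $\operatorname{span}(\mathbf 1)$, so $\langle w,Dw\rangle\le\langle f,Df\rangle\le\epsilon$. Finally, $\langle w,Dw\rangle\le\Delta$ by (5). ∎

### Proof of Proposition 3.7

Let $\lambda\le\mu-\epsilon$, so that $\bar\epsilon=\epsilon$. Take the reversible chain $P_0$ of Lemma A.2, with any admissible $\lambda_3,\dots,\lambda_k$, and the features (11). For the reward $r=\lambda u_2$ we have $v=u_2$, and

$$
\|v-\widehat v_k\|\ge\langle w,v\rangle=\sqrt{\epsilon/\Delta}\ge\sqrt{\epsilon/\mu}.
$$

The right side of the claimed inequality equals $C\sqrt{\lambda/\mu}+c\sqrt{\epsilon/\mu}$. This is less than $\sqrt{\epsilon/\mu}$ once $\lambda<(1-c)^2\epsilon/C^2$. ∎

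## B. Proofs of Section 4

### Proof of Theorem 4.1

**Part (a).** Let $H=\ker\widehat\Pi$ and $T=(I-\widehat\Pi)(I+P)/2$, which maps into $H$. For $f\in H$, the bound $\|Pf\|\le\|f\|$ and Lemma 3.6 give

$$
\|Tf\|^2\le\tfrac14\|f+Pf\|^2\le\tfrac12\big(\|f\|^2+\langle f,Pf\rangle\big)=\|f\|^2-\tfrac12\mathcal E(f)\le(1-\nu/2)\|f\|^2.
$$

So the restriction of $T$ to $H$ has norm at most $q=e^{-\nu/4}<1$.

Let $f_m=\sum_{i=1}^k\langle v,\widehat u_i\rangle\,x_i^{(m)}$. By (4), $f_0=\widehat\Pi v$ and $f_{m+1}=\widehat\Pi v+Tf_m$. The Poisson equation can be written as $v=\frac12(I+P)v+\frac12\bar r$. Applying $I-\widehat\Pi$ to it gives

$$
v=\widehat\Pi v+Tv+\tfrac12(I-\widehat\Pi)\bar r.
$$

Hence the errors $e_m=v-f_m$ lie in $H$ and satisfy

$$
e_0=(I-\widehat\Pi)v,\qquad e_{m+1}=Te_m+\tfrac12(I-\widehat\Pi)\bar r.
$$

This recursion is a contraction on $H$. Its fixed point $e_*\in H$ solves $(I-\widehat\Pi)(I-P)e_*=(I-\widehat\Pi)\bar r$. Taking the inner product with $e_*$ and using Lemma 3.6,

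$$
\nu\|e_*\|^2\le\mathcal E(e_*)=\langle e_*,\bar r\rangle,\qquad\text{so}\qquad\|e_*\|\le\|\bar r\|/\nu.
$$

Also $\|e_0\|\le\|\bar r\|/\lambda$ by (2). Since $f_m$ lies in the span of the corrected features,

$$
\|v-\widehat v_k^{(m)}\|\le\|e_m\|\le\|e_*\|+q^m\|e_0-e_*\|\le\frac{\|\bar r\|}\nu\Big(1+q^m\big(1+\nu/\lambda\big)\Big).
$$

The condition on $m$ says that $q^m(1+\nu/\lambda)\le\delta$.

**Part (b).** Apply Lemma C.2 to $(\ell_1,\dots,\ell_{k+2})=(0,\lambda_2,\dots,\lambda_{k+1},\lambda_{k+1})$. It yields a symmetric stochastic matrix $P$ with positive entries, and $L=I-P$ has these eigenvalues.

Since $\dim\mathcal V=k+1$, for any $k$ features there is a nonzero $v\in\mathcal V$ orthogonal to all of them. This $v$ is the value function of the reward $\bar r=Lv\neq0$. Its approximation error is $\|v\|\ge\|\bar r\|/\mu$. ∎

### Proof of Proposition 4.2

Let $U=\operatorname{span}(u_{k+1},\dots,u_n)$ and $R=2/(N\phi_{\min}\mu)$. We apply Lemma C.3 twice, identifying a quadratic form with its matrix in an orthonormal basis.

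First, on $\mathbb R^n$ with the norm $\|\cdot\|$, consider the forms $f\mapsto f(s_j)^2/N$. Their sum has expectation $\|f\|^2$. Each is at most $\|f\|^2/(N\phi_{\min})\le R\|f\|^2$, since $\mu\le2$.

Second, on $U$ with the norm $\sqrt{\mathcal E}$, consider the forms $f\mapsto(f(s_j)-f(s_j'))^2/(2N)$. Their sum has expectation $\mathcal E(f)$. For distinct states $s,s'$ and $f\in U$,

$$
\tfrac12\big(f(s)-f(s')\big)^2\le f(s)^2+f(s')^2\le\frac{\|f\|^2}{\phi_{\min}}\le\frac{\mathcal E(f)}{\phi_{\min}\mu},
$$

so each form is at most $R\,\mathcal E(f)$.

By Lemma C.3 and a union bound, except with probability $3ne^{-1/(10R)}\le\lambda/\mu$, we have

$$
\tfrac12\|f\|^2\le\|f\|_N^2\le\tfrac32\|f\|^2\quad\text{for all }f,\qquad\mathcal E_N(f)\ge\tfrac12\mathcal E(f)\quad\text{for all }f\in U.
$$

On this event every state is sampled, and $\mathcal E_N(f)\ge\frac\mu3\|f\|_N^2$ on the $(n-k)$-dimensional space $U$. By the Courant–Fischer theorem, the $(k+1)$-th eigenvalue of $\mathcal E_N$ relative to $\langle\cdot,\cdot\rangle_N$ is at least $\mu/3$.

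The span $X$ of the output of empirical GDO is generated by eigenvectors for the first $k$ of these eigenvalues. Expanding $v$ in a full empirical eigenbasis gives

$$
\|v-\widehat v_k\|^2\le2\min_{f\in X}\|v-f\|_N^2\le\frac{6\,\mathcal E_N(v)}\mu.
$$

Outside the event, $\|v-\widehat v_k\|^2\le\|v\|^2\le\|\bar r\|^2/\lambda^2$. By (2), $\mathbb E\,\mathcal E_N(v)=\mathcal E(v)\le\|\bar r\|^2/\lambda$. Therefore

$$
\mathbb E\,\|v-\widehat v_k\|^2\le\frac{6\|\bar r\|^2}{\lambda\mu}+\frac\lambda\mu\cdot\frac{\|\bar r\|^2}{\lambda^2}=\frac{7\|\bar r\|^2}{\lambda\mu}.\qquad∎
$$

## C. Auxiliary Results

**Lemma C.1.** *If $B$ is self-adjoint and $0\preceq B\preceq I$, then for all $f,g$,*

$$
\langle f,g\rangle\le\sqrt{\langle f,Bf\rangle\langle g,Bg\rangle}+\sqrt{\langle f,(I-B)f\rangle\langle g,(I-B)g\rangle}.
$$

*Proof.* Write $\langle f,g\rangle=\langle f,Bg\rangle+\langle f,(I-B)g\rangle$ and apply the Cauchy–Schwarz inequality to each semidefinite form. ∎

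**Lemma C.2** (a special case of the construction of Soules, 1983). *Let $0\le\ell_1\le\dots\le\ell_d\le\ell_{d+1}:=1$. There is a symmetric $d\times d$ matrix $Q$, with all entries at least $(\ell_2-\ell_1)/d$, such that $Q\mathbf 1=(1-\ell_1)\mathbf 1$ and $Q$ has eigenvalues $1-\ell_2,\dots,1-\ell_d$ on the vectors with zero sum.*

*Proof.* Let $E_j$ keep the first $j-1$ coordinates of a vector and replace each of the others by their average. Then $E_j$ is a Euclidean orthogonal projector of rank $j$ with nonnegative entries. The ranges are nested, $E_1=\mathbf 1\mathbf 1^\top/d$ and $E_d=I$.

Set $E_0=0$ and $Q=\sum_{j=1}^d(\ell_{j+1}-\ell_j)E_j$. On the range of $E_j-E_{j-1}$, the matrix $Q$ is multiplication by $\sum_{i\ge j}(\ell_{i+1}-\ell_i)=1-\ell_j$. The term $j=1$ gives the bound on the entries. ∎

**Lemma C.3** (Matrix Chernoff bound). *Let $X_1,\dots,X_N$ be independent random symmetric $d\times d$ matrices with $0\preceq X_j\preceq RI$ and $\sum_j\mathbb EX_j=I$. Each of the events $\lambda_{\min}(\sum_jX_j)\le\frac12$ and $\lambda_{\max}(\sum_jX_j)\ge\frac32$ has probability at most $d\,e^{-1/(10R)}$.*

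*Proof.* Theorem 1.1 of Tropp (2012), with deviation $\frac12$, bounds the two probabilities by $d\,\big(e^{-1/2}\sqrt2\big)^{1/R}$ and $d\,\big(e^{1/2}(2/3)^{3/2}\big)^{1/R}$. Both bases are smaller than $e^{-1/10}$. ∎
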